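# POOLING QUANTILE STRUCTURAL EFFECTS: ASYMPTOTIC INDEPENDENCE AND FASTER RATES IN A CLASS OF MILDLY ILL-POSED DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonparametric instrumental variable estimates of a nonseparable model jointly across quantile levels. The regressor and the instrument are scalar and periodic, and the model is identified. The linearized problem has a finite integer degree of ill-posedness $a\ge2$, and the quantile curves have $s\ge\max\{a+5,2a+1\}$ derivatives. When the first-stage density has a kink whose location moves with the structural disturbance, one-step Tikhonov estimates at distinct nearby levels are asymptotically independent. Under a transport condition that covers these designs, smooth averages of the estimates over interior levels have mean integrated square error of order $T^{-2s/(2s+2a-1)}$. The known optimal rate under one quantile restriction is $T^{-2s/(2s+2a+1)}$, so pooling removes a full degree of ill-posedness. The new rate is minimax, and it is unattainable if the transport condition is dropped. Under the same condition we find the minimax rate for a single quantile curve with $r$ derivatives in the quantile level. It has three regimes and improves on the single-restriction rate exactly when $r>s$.

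*Keywords and phrases:* Quantile Regression, Instrumental Variable, Nonseparable Model, Ill-Posed Inverse Problems, L-Estimation, Minimax Rate.

*JEL classification:* C13, C14, C26. *AMS classification:* 62G08, 62G20, 62C20.

## 1 Introduction

This paper concerns the model $Y=g(X,U)$, where $g$ increases in a scalar disturbance $U$ that is independent of an instrument $Z$ (Chernozhukov and Hansen (2005), Chernozhukov, Imbens and Newey (2007)). Chernozhukov, Gagliardini and Scaillet (CGS, 2008) estimate the quantile structural effect $g(\cdot,\tau)$ by a Tikhonov Regularized (Q-TiR) estimator. Their theory treats one level $\tau$ at a time, whereas their application plots three quartile curves and the difference between two of them. We ask how the estimation errors at different levels are related, and whether anything is lost by treating the levels separately. In ordinary quantile regression the errors are correlated like a Brownian bridge, and combining levels improves only constants. With an endogenous regressor both answers can change.

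We work with a one-step version of the Q-TiR estimator, computed level by level, and obtain four results. First, if the first-stage density has a kink that moves with $U$, the estimates at distinct nearby levels are asymptotically independent. Second, under a more general transport condition, averaging over levels divides the order of the variance by the square of the frequency cut-off. Smoothly trimmed structural means and dispersion measures can then be estimated as if the degree of ill-posedness were $a-1$ instead of $a$. Third, the resulting rate for the Mean Integrated Square Error (MISE) is minimax, and no estimator achieves it without the transport condition. Fourth, we obtain the minimax rate for a single curve $g(\cdot,\tau)$ as a function of the smoothness of $g$ in both arguments. In one regime, smoothness in $\tau$ takes over the role of smoothness in $x$.

The first stage is unknown throughout, and all results concern the nonlinear problem. We assume identification, a scalar periodic regressor and instrument, and smoothness $s\ge a+5$. The lower bounds also use $s\ge2a+1$. The tuning parameters depend on $a$ and on the smoothness class. Severely ill-posed designs, including the Gaussian example of CGS, are not covered.

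The closest earlier work fixes the quantile level. Horowitz and Lee (2007) establish the optimal MISE rate, which is $T^{-2s/(2s+2a+1)}$ in our notation, and Chen and Pouzo (2012) attain it with penalized sieves. CGS and Gagliardini and Scaillet (2012) prove pointwise normality. Chen, Chernozhukov, Lee and Newey (2014) study local identification, and Feng et al. (2026) bound the excess risk of a neural network estimator. Among papers that use all levels, Chernozhukov and Hansen (2006) obtain a Gaussian limit for the quantile process in linear models. Breunig (2020) tests the specification, and Dunker et al. (2014) estimate separable models under full independence. To our knowledge, neither the decorrelation nor the rates below have been derived before.

Several of our tools are borrowed. Averaging regression quantiles is the idea behind L-estimation (Koenker and Portnoy (1987)); see Kai, Li and Zou (2010) for a related nonparametric method. Dunker et al. (2014) use regularized Newton steps in instrumental regression. Sample splitting for one-step estimators follows Schick (1986), and our link condition is of the type used by Chen and Reiss (2011). The variance reduction rests on a non-stationary phase argument, similar in spirit to the velocity averaging of Golse, Lions, Perthame and Sentis (1988).

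Section 2 states the transport condition and gives primitive conditions for it. Section 3 defines the estimators. Section 4 derives their joint distribution. Section 5 gives the MISE, the minimax rates and an example with an exact variance formula. The Appendices contain the regularity conditions and all proofs.

## 2 Ill-posedness across quantile levels

Let $Y=g(X,U)$, where $U\sim\mathcal U(0,1)$ is independent of $Z$ and $g(x,\cdot)$ is strictly increasing. The variable $Y$ takes values in $[0,1]$. Both $X$ and $Z$ take values in $\mathcal X=\mathbb R/\mathbb Z$, which avoids boundary effects. We write $f$ for the density of $(X,Y,Z)$, $\varphi_\tau=g(\cdot,\tau)$ and $g_u=\partial g/\partial u$. The levels $\tau$ range over a compact interval $I\subset(0,1)$ with nonempty interior.

Let $e_j(x)=e^{2\pi ijx}$. The Sobolev space $H^t$ has norm
$$\|\psi\|_t^2=\sum_{j\in\mathbb Z}(1+|j|)^{2t}|\langle\psi,e_j\rangle|^2,$$
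and $\|\cdot\|=\|\cdot\|_0$. The operator $\Pi_J$ projects on the frequencies $|j|\le J$, and $\nabla=d/dx$. Adjoints are taken in $L^2$.

We fix integers $a\ge2$, $s\ge a+5$ and $r\ge1$, and a radius $M\ge2$. The curves $\varphi_\tau$ belong to
$$\Theta=\{\varphi:\ 0\le\varphi\le1,\ \|\varphi\|_s\le M\}$$
and have $r$ derivatives in $\tau$. These requirements and some bounds on $f$ form Assumptions A of Appendix 1.

The moment function at level $\tau$ is
$$m_\tau(\varphi)(z)=f_Z(z)\big(P[Y\le\varphi(X)\mid Z=z]-\tau\big)=\int_{\mathcal X}\int_{\varphi_\tau(x)}^{\varphi(x)}f(x,y,z)\,dy\,dx. \tag{1}$$
Its Frechet derivative at $\varphi_\tau$ is
$$A_\tau\psi(z)=\int_{\mathcal X} f(x,\varphi_\tau(x),z)\psi(x)\,dx. \tag{2}$$
The next three assumptions concern all $\tau\in I$ and a constant $C_0$.

**Assumption 1 (identification):** *$\|m_\tau(\varphi)\|\ge C_0^{-1}\|\varphi-\varphi_\tau\|_{-a}$ for all $\varphi\in\Theta$.*

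**Assumption 2 (mild ill-posedness):** *For $t=-a,0,a$, the operator $A_\tau$ extends to an isomorphism from $H^{t-a}$ onto $H^t$. Its norm and the norm of its inverse $B_\tau$ are at most $C_0$.*

Given Assumptions 2 and A, Assumption 1 holds for some constant as soon as $\varphi_\tau$ is the only zero of $m_\tau$ in $\Theta$ for each $\tau\in I$ (Lemma A.1). It is therefore ordinary identification, written so that bounds can be uniform over designs.

**Assumption 3 (transport):** *There is a function $v_\tau(x)$ with $\|v\|_{C^{a+1}(\mathcal X\times I)}\le C_0$ and $|v|\ge C_0^{-1}$ such that, for every trigonometric polynomial $\psi$, the map $\tau\mapsto A_\tau\psi\in L^2$ is $C^1$ and*
$$\|\partial_\tau A_\tau\psi-A_\tau(v_\tau\nabla\psi)\|\le C_0\|\psi\|_{-a}. \tag{3}$$

Condition (3) says that, to leading order, raising the disturbance shifts the regressor at speed $v$. For instance, take $X=Z+\rho U+\eta$ modulo one, with $\eta$ independent of $(Z,U)$. If $Z$ is uniform and $g$ is separable, then $A_\tau e_j$ is proportional to $E[e_j(\eta)]\,e^{2\pi ij\rho\tau}e_j$. The phase $e^{2\pi ij\rho\tau}$ does not affect the spectrum of $A_\tau^*A_\tau$, so it plays no role in the MISE at a single level. It turns faster with $\tau$ as $j$ grows, and this drives our results.

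The condition holds well beyond this example. Let $k$ be a density on $\mathcal X$ with coefficients $k_j=\int ke_j$ such that $1/k_j$ is a polynomial of degree $a$ in $j$. Examples are the wrapped Laplace density ($a=2$) and the wrapped gamma density with shape $a$. We speak of a *kink design* when, for $u\in I$,
$$f_{X|Z,U}(x|z,u)=c(x,z,u)\,k\big(x-\gamma(z,u)\big)+\bar c(x,z,u), \tag{4}$$
and the following conditions hold:

- The functions $c>0$, $\bar c$, $\gamma$ and $f_Z>0$ are $C^\infty$, and each $\gamma(\cdot,u)$ is a diffeomorphism of $\mathcal X$.
- The derivative $g_u$ is positive and of class $C^{2a}$ on $\mathcal X\times I$.
- For each $u\in I$ and bounded $\psi$, $E[\psi(X)\mid Z,U=u]=0$ implies $\psi=0$ a.e.

**Proposition 1:** *Every kink design satisfies Assumption 2 for some $C_0$. If $\partial_u\gamma$ has no zero on $\mathcal X\times I$, it also satisfies Assumption 3 for some $C_0$.*

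**Proof:** See Appendix 2.

A leading case is $X=\gamma(Z,U)+\eta$ with $\eta\sim k$ independent of $(Z,U)$, where completeness is automatic. The functions $c$ and $\bar c$ allow nonparametric departures from it. Endogeneity alone does not deliver the second part of Proposition 1, since the dependence on $U$ must reach the location of the kink.

## 3 The pooled Q-TiR estimator

We observe a sample of size $3T$ and split it into three parts $\mathcal I_1,\mathcal I_2,\mathcal I_3$ of size $T$. The empirical counterpart of (1) on part $i$ is the signed measure
$$\hat m^{(i)}_\tau(\varphi)=\frac1T\sum_{t\in\mathcal I_i}\big(1\{Y_t\le\varphi(X_t)\}-\tau\big)\delta_{Z_t}.$$
An operator $G$ with continuous kernel acts on such measures through $G\delta_z=G(\cdot,z)$. The integer cut-off $J$ always satisfies
$$T^{1/(2s+2a+1)}\le J\le2\,T^{1/(2s+2a-1)}. \tag{5}$$

The pilot estimator $\tilde\varphi_\tau$ is a series version of the Q-TiR estimator. It minimizes
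$$\|\Pi_J\hat m^{(1)}_\tau(\varphi)\|^2+\lambda_T\|\varphi\|_s^2,\qquad\lambda_T=J/T,$$
over a finite $T^{-1}$-net of $\Theta$ in the supremum norm, with ties broken in a fixed order. The net serves only to ensure existence and measurability.

With $\ell=T^{-1/4}$ and $N=\lceil T^{1/8}\rceil$, we estimate (2) by
$$\hat A_\tau\psi=\frac1{2\ell T}\sum_{t\in\mathcal I_2}1\{|Y_t-\tilde\varphi_\tau(X_t)|\le\ell\}\,(\Pi_N\psi)(X_t)\,\Pi_N\delta_{Z_t}.$$

**Definition 1:** *Let $\alpha=T^{-1/8}J^{-a/2}$ and $\hat S_\tau=\Pi_J(\alpha^2+\hat A_\tau^*\hat A_\tau)^{-1}\hat A_\tau^*$. The one-step estimator of $\varphi_\tau$ and the pooled estimator of $\mu_\omega=\int\omega(\tau)\varphi_\tau\,d\tau$ are*
$$\hat\varphi_\tau=\Pi_J\tilde\varphi_\tau-\hat S_\tau\hat m^{(3)}_\tau(\tilde\varphi_\tau),\qquad\hat\mu_\omega=\int\omega(\tau)\hat\varphi_\tau\,d\tau.$$

We use two kinds of weights, both $C^\infty$ and supported in the interior of $I$.

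- A *fixed weight* is any such nonzero function, and we assign it the scale $b=1$. It gives a trimmed structural mean when $\omega\ge0$ and $\int\omega=1$. It gives a contrast, such as a smoothed interquartile range, when $\int\omega=0$.
- A *local weight* at $\tau$ with scale $b\le1$ is $\omega(u)=b^{-1}\omega_0((u-\tau)/b)$. The fixed kernel $\omega_0$ is supported in $[-1,1]$, integrates to one and has vanishing moments of orders $1,\dots,r-1$.

Neither estimator uses $v$, $\gamma$ or the form (4).

## 4 Joint asymptotic distribution

Below, $C$ denotes a constant depending only on $a,s,r,M,C_0,I$ and the fixed weight or kernel. Inequalities hold for all $T$ beyond a threshold that depends on the same quantities. We write $\asymp$ for equality up to constant factors.

### 4.1 A Bahadur-type representation

Let $S_\tau=\Pi_JB_\tau$. It has a continuous kernel, because $B_\tau^*e_j\in H^a$.

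**Proposition 2:** *Under Assumptions 1, 2 and A and Condition (5),*
$$\hat\varphi_\tau-\Pi_J\varphi_\tau=-\frac1T\sum_{t\in\mathcal I_3}\big(1\{U_t\le\tau\}-\tau\big)S_\tau(\cdot,Z_t)+\mathcal R_\tau, \tag{6}$$
*where $\sup_{\tau\in I}E\|\mathcal R_\tau\|^2\le CJ^{2a-5/4}/T$.*

**Proof:** See Appendix 3.

The leading term has integrated variance of order $J^{2a+1}/T$. The remainder is smaller by more than a factor $J^2$. We need this margin because most of the leading term cancels under pooling, while the remainder need not.

### 4.2 Asymptotic independence

In a kink design, fix $x\in\mathcal X$ and levels $\tau_1,\dots,\tau_n\in I$. Let $z_i$ solve $\gamma(z_i,\tau_i)=x$, and set
$$\sigma_{T,i}^2=\tau_i(1-\tau_i)\,\frac{g_u(x,\tau_i)^2\,|\partial_z\gamma(z_i,\tau_i)|}{c(x,z_i,\tau_i)^2f_Z(z_i)}\sum_{|j|\le J}|k_j|^{-2}.$$

**Proposition 3:** *Consider a kink design satisfying Assumptions 1 and A, and let (5) hold. Form the vector with components $\sqrt T\,(\hat\varphi_{\tau_i}(x)-\Pi_J\varphi_{\tau_i}(x))/\sigma_{T,i}$.*

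*(i) If $z_1,\dots,z_n$ are distinct, it converges in distribution to a vector of independent standard normal variables.*

*(ii) If $\gamma$ does not depend on $u$, it converges to a centered normal vector with covariances*
$$\frac{\min\{\tau_i,\tau_l\}-\tau_i\tau_l}{\sqrt{\tau_i(1-\tau_i)\tau_l(1-\tau_l)}}.$$

**Proof:** See Appendix 4.

The error at $(x,\tau_i)$ comes mainly from observations whose instrument is close to $z_i$. When the kink moves with the disturbance, different levels therefore draw on different observations. If $\partial_u\gamma$ has no zero, the solution of $\gamma(z,\tau)=x$ moves strictly monotonically around the circle. Part (i) then applies to any distinct levels that are not separated by a whole number of turns. For the lower and upper quartiles, the limiting correlation is $1/3$ in case (ii) and zero in case (i).

## 5 Mean Integrated Square Error

### 5.1 The gain from pooling

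**Proposition 4:** *Suppose that Assumptions 1, 2 and A and Condition (5) hold.*

*(i) Uniformly in $\tau\in I$, $E\|\hat\varphi_\tau-\varphi_\tau\|^2\asymp J^{2a+1}/T$.*

*(ii) If Assumption 3 also holds, then for a fixed or local weight of scale $b$,*
$$E\|\hat\mu_\omega-\mu_\omega\|^2\le C\left(J^{-2s}+\frac{J^{2a-1}}{Tb}+\frac1{Tb^{2a+1}}\right). \tag{7}$$

**Proof:** See Appendix 5.

The first term in (7) is the squared regularization bias. The last term is the variance of the frequencies below $1/b$, which do not oscillate within the averaging window. The middle term is what remains of the variance of the higher frequencies.

### 5.2 Optimal rates

Let $\mathcal P$ be the class of models satisfying Assumptions 1-3 and A with constant $C_0$. Let $\mathcal P_0$ be the larger class obtained by dropping Assumption 3. The infima below run over all estimators.

**Proposition 5:** *Let $s\ge\max\{a+5,2a+1\}$ and let $C_0$ be large enough. Let $\omega$ be a fixed weight and $\tau$ an interior point of $I$. Then:*

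*(i)* $\displaystyle\inf_{\bar\mu}\sup_{\mathcal P}E\|\bar\mu-\mu_\omega\|^2\asymp T^{-2s/(2s+2a-1)}$.

*(ii)* $\displaystyle\inf_{\bar\mu}\sup_{\mathcal P_0}E\|\bar\mu-\mu_\omega\|^2\asymp T^{-2s/(2s+2a+1)}$.

*(iii)* $\displaystyle\inf_{\bar\varphi}\sup_{\mathcal P}E\|\bar\varphi-\varphi_\tau\|^2\asymp T^{-2s/(2s+\nu)}$, *where*
$$\nu=\begin{cases}2a+1,&r\le s,\\[2pt](2a+1)\,s/r,&s\le r\le 2as/(2a-1),\\[2pt]2a-1+s/r,&r\ge 2as/(2a-1).\end{cases}$$

*The estimators of Definition 1 attain these rates. The upper bounds do not require $s\ge2a+1$.*

**Proof:** See Appendix 6.

Parts (i) and (ii) show that the transport condition is worth exactly one degree of ill-posedness. To obtain the gain, one undersmooths each curve and then averages. This does not conflict with the lower bound of Horowitz and Lee (2007), whose model imposes a single quantile restriction.

Part (iii) settles when the reduction to a single restriction is costly within $\mathcal P$. For $r\le s$, nothing is lost in rate for an individual curve, although averages of the curves are still easier to estimate than any one of them. In the middle regime the rate equals $T^{-2r/(2r+2a+1)}$, which is the usual rate with $r$ in place of $s$. As $r\to\infty$, the exponent tends to that of part (i).

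### 5.3 A separable example

Let
$$Y=\bar\varphi_0(X)+Q(U),\qquad X=Z+\gamma(U)+\eta\pmod 1, \tag{8}$$
where $\eta\sim k$ is independent of $(Z,U)$. Assume that $f_Z$ is positive and $C^\infty$, and that $Q$ and $\gamma$ are $C^\infty$ on $I$ with $Q'>0$ and $\gamma'\neq0$ there.

**Proposition 6:** *In model (8), under Assumptions 1 and A and Condition (5), every fixed weight satisfies*
$$E\|\hat\mu_\omega-\mu_\omega\|^2=\|(1-\Pi_J)\mu_\omega\|^2+\frac{1+o(1)}T\int_{\mathcal X}\frac{dz}{f_Z(z)}\int_I\Big(\frac{\omega Q'}{\gamma'}\Big)^2du\sum_{0<|j|\le J}\frac{1}{4\pi^2j^2|k_j|^2}.$$

**Proof:** See Appendix 5.

The asymptotic variance falls as the dependence of the regressor on the disturbance rises: doubling $\gamma'$ divides it by four. When $\int\omega=1$, the target $\mu_\omega$ is $\bar\varphi_0$ up to a constant. The separable structural function is thus estimated at the faster rate.

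CGS inspect the interquartile range to judge separability. Pooling gives a formal counterpart. If $\int\omega=0$, separability makes $\mu_\omega$ constant. Take the tuning of Proposition 5 (i), and reject when $\|(1-\Pi_0)\hat\mu_\omega\|>\varepsilon_T$, where $\varepsilon_TT^{s/(2s+2a-1)}\to\infty$. By Markov's inequality, uniformly on $\mathcal P$, the size tends to zero and the power tends to one against $\|(1-\Pi_0)\mu_\omega\|\ge2\varepsilon_T$. We do not claim that this test is optimal.

## Appendices

Appendix 1 collects the regularity conditions. Appendices 2-4 prove Propositions 1-3. Appendix 5 contains the averaging lemma and the proofs of Propositions 4 and 6. Appendix 6 establishes the minimax rates.

### Appendix 1: List of regularity conditions

**A.1:** The observations are i.i.d. Their density $f$, set to zero for $y\notin[0,1]$, satisfies $f\le C_0$ and $f_Z\ge C_0^{-1}$.

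**A.2:** The density $f$ is $C_0$-Lipschitz in $z$. For all $x,z\in\mathcal X$, $y\in\mathbb R$ and $\tau\in I$,
$$|f(x,y,z)-f(x,\varphi_\tau(x),z)|\le C_0|y-\varphi_\tau(x)|.$$

**A.3:** For $\tau\in I$, $\varphi_\tau\in\Theta$. The map $\tau\mapsto\varphi_\tau\in L^2$ is $C^r$ on $I$, with $\|\partial_\tau^r\varphi_\tau\|\le C_0$.

Assumption A.1 implies $f_Z\le C_0$. Assumption A.2 controls the linearization error. The order $r$ in A.3 enters the upper bounds only through the bias of local weights.

We use two elementary facts for integer $t$. Multiplication by a $C^n$ function is bounded on $H^t$ for $|t|\le n$. Composition with a $C^n$ diffeomorphism is bounded on $H^t$ for $0\le t\le n$, and on every $H^t$ if $n=\infty$.

**Lemma A.1:** *Let Assumptions 2 and A hold, let $\varphi\in\Theta$, and set $h=\varphi-\varphi_\tau$.*

*(i) $\|m_\tau(\varphi)-A_\tau h\|\le C\|h\|^2\le C\|h\|_{-a}^{2s/(s+a)}$.*

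*(ii) There is $c_1>0$, depending only on $a,s,M,C_0$, such that $\|m_\tau(\varphi)\|\ge\|h\|_{-a}/(2C_0)$ whenever $\|h\|_{-a}\le c_1$.*

*(iii) If $\varphi_\tau$ is the only zero of $m_\tau$ in $\Theta$ for each $\tau\in I$, then Assumption 1 holds for some constant.*

**Proof:** Part (i) follows from (1), A.2 and the interpolation inequality $\|h\|\le\|h\|_{-a}^{s/(s+a)}\|h\|_s^{a/(s+a)}$. Part (ii) follows from $\|A_\tau h\|\ge\|h\|_{-a}/C_0$ and $2s/(s+a)>1$.

For (iii), $\Theta$ is compact in $L^2$. The pairs $(\tau,\varphi)$ with $\|h\|_{-a}\ge c_1$ thus form a compact set. On this set $\|m_\tau(\varphi)\|$ is continuous and positive, while $\|h\|_{-a}\le2M$. ∎

### Appendix 2: Proof of Proposition 1

Say that an operator has order $p$ if it maps $H^t$ boundedly into $H^{t-p}$ for every integer $t$. We identify functions with multiplication operators. Let $K\psi(w)=\int k(x-w)\psi(x)dx$. Then $Ke_j=k_je_j$, so $K$ is an isomorphism from $H^{t-a}$ onto $H^t$.

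Since $1/k_j$ is a polynomial of degree $a$, we have $|k_{j+1}-k_j|=O((1+|j|)^{-a-1})$. Summing these increments gives
$$|k_{j+l}-k_j|=O\big((1+|l|)^{a+2}(1+|j|)^{-a-1}\big).$$
The commutator $[K,e_l]$ sends $e_j$ to $(k_{j+l}-k_j)e_{j+l}$. It therefore has order $-a-1$, with norms growing polynomially in $l$. By Fourier expansion, $[K,\phi]$ has order $-a-1$ for every smooth $\phi$.

Substitute $w=\gamma(z,u)$ in (4). This gives
$$E[\psi(X)\mid Z=z,U=u]=(\Psi_u\psi)(\gamma(z,u)),$$
where the kernel of $\Psi_u$ is $c^*(x,w,u)k(x-w)$ plus a smooth function, and $c^*>0$ is smooth. Expand $c^*=\sum_{l,n}c_{ln}(u)e_l(x)e_n(w)$. The coefficients and their derivatives decay faster than any power. Commuting $e_n$ with $K$ in $\sum c_{ln}e_nKe_l$ yields
$$\Psi_u=Kc^0_u+\Psi^1_u,\qquad c^0_u(x)=c^*(x,x,u), \tag{9}$$
where $\Psi^1_u$ and its derivatives in $u$ have order $-a-1$, uniformly on $I$.

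Thus $\Psi_u:H^{t-a}\to H^t$ is a compact perturbation of an isomorphism. An element of its null space satisfies $\psi=-(Kc_u^0)^{-1}\Psi^1_u\psi$. Iterating this identity shows that $\psi$ is smooth, and completeness then gives $\psi=0$. By the Fredholm alternative, $\Psi_u$ is invertible. The bounds are uniform by continuity in $u$. Assumption 2 now follows from $g_u\in C^{2a}$ and
$$A_\tau\psi=f_Z\cdot\big[\Psi_\tau(\psi/g_u)\big]\circ\gamma(\cdot,\tau). \tag{10}$$

Define $v$ by $v_\tau(\gamma(z,\tau))=\partial_u\gamma(z,\tau)$. It is smooth, and it has no zero if $\partial_u\gamma$ has none. Differentiating (10) shows that $\partial_\tau A_\tau\psi-A_\tau(v\nabla\psi)$ equals
$$f_Z\cdot\Big[\big([v\nabla,\Psi_\tau]+\partial_\tau\Psi_\tau\big)(\psi/g_u)+\Psi_\tau\big(\psi\,(\partial_\tau+v\nabla)(1/g_u)\big)\Big]\circ\gamma(\cdot,\tau).$$
The operator $\partial_\tau\Psi_\tau$ has order $-a$. So does $[v\nabla,\Psi_\tau]$, by (9), because $[K,v]$ and $\Psi^1_\tau$ have order $-a-1$. The multipliers involving $g_u$ are of class $C^a$ at least. This proves (3). ∎

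### Appendix 3: Proof of Proposition 2

Fix $\tau$ and drop it from the operators. Put $h=\tilde\varphi_\tau-\varphi_\tau$ and $\epsilon_T=\sqrt{J/T}$. Condition (5) and $s\ge a+5$ give
$$J^{-s-a}\le\epsilon_T,\qquad J^{4a+9}\le CT. \tag{11}$$

#### A.3.1 The pilot estimator

**Lemma A.2:** *There is a function $\Lambda\ge1$ of the first subsample, with $E\Lambda^p$ bounded uniformly in $T$, $\tau$ and the model for each $p$, such that $\|h\|_{-a}\le C\Lambda\epsilon_T$ and $\|h\|\le C\Lambda J^a\epsilon_T$.*

**Proof:** The set $\Theta$ is bounded in $C^2$. Its entropy in the supremum norm is therefore $O(\varepsilon^{-1/2})$ (van der Vaart and Wellner (1996), Theorem 2.7.1). Let $e$ be a sine or cosine. By A.1, the bounded class
$$\{e(z)(1\{y\le\varphi(x)\}-\tau):\varphi\in\Theta\}$$
has $L^2(P)$ bracketing entropy $O(\varepsilon^{-1})$, uniformly in $e$.

For a uniformly bounded class with finite bracketing integral, every moment of the supremum of the empirical process is bounded in terms of the envelope and that integral (ibid., Theorems 2.14.2 and 2.14.5). We sum over $2J+1$ coefficients and use Minkowski's inequality. It follows that
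$$\Lambda=1+\epsilon_T^{-1}\sup_{\varphi\in\Theta}\big\|\Pi_J\big(\hat m^{(1)}(\varphi)-m(\varphi)\big)\big\|$$
has bounded moments of all orders.

Comparing the criterion at $\tilde\varphi_\tau$ with its value at the net point closest to $\varphi_\tau$ gives $\|\Pi_Jm(\tilde\varphi_\tau)\|\le C\Lambda\epsilon_T$. By A.2, $m(\tilde\varphi_\tau)$ is $C_0$-Lipschitz, so $\|(1-\Pi_J)m(\tilde\varphi_\tau)\|\le C/J$. Assumption 1 then gives
$$\|h\|_{-a}\le C(\Lambda\epsilon_T+J^{-1}). \tag{12}$$
Assumption 2 implies $\|(1-\Pi_J)Ah\|\le CJ^{-a}\|h\|$. Together with Lemma A.1 (i), this gives
$$\|h\|_{-a}\le C\|Ah\|\le C\big(\Lambda\epsilon_T+\|h\|_{-a}^{2s/(s+a)}+J^{-a}\|h\|\big). \tag{13}$$
Splitting the frequencies at $\vartheta J\ge1$, we also have
$$\|h\|\le C(\vartheta J)^a\|h\|_{-a}+C(\vartheta J)^{-s}. \tag{14}$$

Suppose that $\Lambda\epsilon_T$ is below a small constant. By (12), the middle term of (13) can be absorbed in the left side. By (14) with a small fixed $\vartheta$, so can the last term, up to $CJ^{-s-a}\le C\epsilon_T$. Hence $\|h\|_{-a}\le C\Lambda\epsilon_T$. If $\Lambda\epsilon_T$ is above that constant, the same bound follows from $\|h\|_{-a}\le2M$. The second claim follows from (14) with $\vartheta=1$ and (11). ∎

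#### A.3.2 The estimated inverse

**Lemma A.3:** *Let $\xi=1+T^{1/4}\|\hat A-A\|$. Then $E[\xi^2\mid\mathcal I_1]\le C\Lambda^2$, $\|\hat S-S\|\le C\xi J^{a-9/8}$ and $\|\hat S\|\le C\xi J^a$.*

**Proof:** Given the first subsample, the mean of $\hat A$ is $\Pi_N\bar A\Pi_N$. Here the kernel of $\bar A$ is the average of $f(x,y,z)$ over $|y-\tilde\varphi_\tau(x)|\le\ell$. There are three sources of error:

- By A.2, $\|\bar A-A\|\le C(\ell+\|h\|)$. This is at most $C\Lambda T^{-1/4}$ by Lemma A.2 and (11).
- By Assumption 2 and $a\ge2$, $\|A-\Pi_NA\Pi_N\|\le CN^{-a}\le CT^{-1/4}$.
- Each of the $(2N+1)^2$ entries of $\hat A$ has conditional variance at most $C/(\ell T)$. These variances sum to at most $CT^{-1/2}$.

This proves the first claim.

By Assumption 2, $\|S\|\le CJ^a$ and $SA=\Pi_J$. Moreover $B^*$ maps $H^{2a}$ to $H^a$, and $B$ maps $H^a$ to $L^2$. Hence $S_1=(BB^*\Pi_J)^*$ satisfies $S=S_1A^*$ and $\|S_1\|\le CJ^{2a}$.

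Let $\hat G=(\alpha^2+\hat A^*\hat A)^{-1}\hat A^*$, so that $\|\hat G\|\le1/(2\alpha)$ and $\hat S=SA\hat G$. Then
$$\hat S-S=S(A-\hat A)\hat G-S_1A^*\alpha^2(\alpha^2+\hat A\hat A^*)^{-1}.$$
Writing $A^*=\hat A^*+(A-\hat A)^*$ in the last term, we obtain
$$\|\hat S-S\|\le C\big(J^a\xi T^{-1/4}/\alpha+J^{2a}\alpha+J^{2a}\xi T^{-1/4}\big).$$
By (11), $J^{a/2}T^{-1/8}\le CJ^{-9/8}$. The remaining claims follow from the definition of $\alpha$. ∎

#### A.3.3 The remainder

Define
$$\zeta=\hat m^{(3)}(\varphi_\tau),\qquad\zeta'=\hat m^{(3)}(\tilde\varphi_\tau)-\zeta-m(\tilde\varphi_\tau),\qquad R=m(\tilde\varphi_\tau)-Ah.$$
The leading term of (6) is $-S\zeta$. Definition 1 and $SA=\Pi_J$ give
$$\mathcal R_\tau=-(\hat S-S)(Ah+\zeta)-\hat S(R+\zeta').$$

Condition on the first two subsamples. For a given operator $G$, Assumption A.1 implies
$$E\|G\zeta\|^2\le C\|G\|_{HS}^2/T,\qquad E\|G\zeta'\|^2\le C\|G\|_{HS}^2\|h\|/T,$$
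where $\|\cdot\|_{HS}$ is the Hilbert-Schmidt norm. The operators $\hat S$ and $\hat S-S$ have rank at most $2J+1$, so for them $\|G\|_{HS}^2\le(2J+1)\|G\|^2$. Therefore
$$E\big[\|\mathcal R_\tau\|^2\mid\mathcal I_1,\mathcal I_2\big]\le C\xi^2\Big(J^{2a-9/4}\big(\|h\|_{-a}^2+\epsilon_T^2\big)+J^{2a}\big(\|h\|^4+\epsilon_T^2\|h\|\big)\Big).$$
Lemma A.2 and (11) give $\|h\|^4\le C\Lambda^4\epsilon_T^2J^{-8}$ and $\|h\|\le C\Lambda J^{-a-4}$. Taking expectations and using Lemma A.3,
$$E\|\mathcal R_\tau\|^2\le CJ^{2a-9/4}\epsilon_T^2\,E\Lambda^6\le CJ^{2a-5/4}/T.\qquad∎$$

### Appendix 4: Proof of Proposition 3

The remainder $\mathcal R_\tau$ is a trigonometric polynomial of degree at most $J$. Hence
$$E\mathcal R_\tau(x)^2\le(2J+1)E\|\mathcal R_\tau\|^2=o(J^{2a+1}/T).$$
Since $\sigma_{T,i}^2\asymp J^{2a+1}$, the remainder is negligible.

By (9) and (10), for $w\in L^2$,
$$B_\tau w=\beta K^{-1}\tilde w+B^1w,\qquad\beta=g_u/c_\tau^0,\qquad\tilde w=(w/f_Z)\circ\gamma(\cdot,\tau)^{-1},$$
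where $B^1$ is bounded from $L^2$ to $H^{1-a}$.

Let $d_J(y)=\sin((2J+1)\pi y)/\sin(\pi y)$. Then $(S_\tau w)(x)$ is the pairing of $B_\tau w$ with $d_J(x-\cdot)$. Since $\|d_J\|_{a-1}=O(J^{a-1/2})$, the term $B^1w$ contributes $O(J^a\|w\|)$. Since $\beta\in C^{a+1}$, the function $y\mapsto(\beta(y)-\beta(x))/\sin\pi(x-y)$ is $C^a$. Thus
$$\|(\beta-\beta(x))\,d_J(x-\cdot)\|_a=O(J^a),$$
and replacing $\beta$ by $\beta(x)$ also costs $O(J^a\|w\|)$. With the real function $D_J=\sum_{|j|\le J}k_j^{-1}e_j$, a change of variable gives
$$S_\tau(x,z)=\beta(x)\,D_J\big(x-\gamma(z,\tau)\big)\frac{|\partial_z\gamma(z,\tau)|}{f_Z(z)}+\varrho_J(z),\qquad\|\varrho_J\|=O(J^a). \tag{15}$$
The contribution of $\varrho_J$ to (6) has variance $O(J^{2a}/T)$ and is negligible.

We have $\|D_J\|^2=\sum_{|j|\le J}|k_j|^{-2}\asymp J^{2a+1}$. Summation by parts gives $|D_J(y)|=O(J^a/|\sin\pi y|)$. So the density $D_J^2/\|D_J\|^2$ converges weakly to the point mass at zero. The main term of (15) at level $\tau_i$ therefore concentrates at $z_i$.

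By independence of $U$ and $Z$, the covariance of two summands in (6) is $\min\{\tau_i,\tau_l\}-\tau_i\tau_l$ times the $L^2(F_Z)$ product of the kernels. The concentration gives variances $\sigma_{T,i}^2(1+o(1))$. If $z_i\ne z_l$, the Cauchy-Schwarz inequality on a neighborhood of $z_i$ and on its complement shows that the correlation tends to zero. In case (ii) the main terms are positive multiples of one function, which gives the stated correlations.

Finally, $\|D_J\|_\infty=O(J^{a+1})$, so the normalized summands are uniformly $O(\sqrt{J/T})$. The Lindeberg theorem and the Cramér-Wold device complete the proof. ∎

### Appendix 5: Proofs of Propositions 4 and 6

#### A.5.1 An averaging lemma

**Lemma A.4:** *Let Assumptions 2 and 3 hold, let $\omega$ be a weight of scale $b$, and set $\Gamma(u)=\int_u^1\omega(\tau)B_\tau\,d\tau$. Then*
$$\int_0^1\|\Pi_J\Gamma(u)\|_{HS}^2\,du\le C\big(J^{2a-1}/b+b^{-2a-1}\big).$$

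**Proof:** *(i) The equation for the inverse.* By (3), the operator $E_\tau=B_\tau(\partial_\tau A_\tau-A_\tau v_\tau\nabla)$ extends to $H^{-a}$ with norm at most $C$. Also $\|\partial_\tau A_\tau\psi\|\le C\|\psi\|$. By density, $\tau\mapsto A_\tau\psi$ is $C^1$ for every $\psi\in L^2$, with derivative $A_\tau(v_\tau\nabla+E_\tau)\psi$.

For $w\in H^a$ we have $B_\tau w\in L^2$ and
$$B_{\tau'}w-B_\tau w=-B_{\tau'}(A_{\tau'}-A_\tau)B_\tau w.$$
Hence $\tau\mapsto B_\tau w$ is Lipschitz in $H^{-a}$. By density, $B_\tau:L^2\to H^{-a}$ is strongly continuous. Dividing the last display by $\tau'-\tau$ then gives
$$\partial_\tau B_\tau w=-(v_\tau\nabla+E_\tau)B_\tau w.$$

Define $L$ by $Le_0=0$ and $Le_j=e_j/(2\pi ij)$ for $j\ne0$, so that $L\nabla=1-\Pi_0$. Set $W_\tau=-Lv_\tau^{-1}$ and $F_\tau=\Pi_0+W_\tau E_\tau$. Both map $H^{-a}$ boundedly into $H^{1-a}$. Applying $W_\tau$ to the differential equation gives, on $H^a$,
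$$B_\tau=W_\tau\,\partial_\tau B_\tau+F_\tau B_\tau. \tag{16}$$

*(ii) Integration by parts.* Let $G_0=\omega$ and $G_{n+1}=-\partial_\tau(G_nW)$ for $0\le n\le a$. These operators vanish outside an interval of length $2b$.

By induction, $G_n$ is a linear combination of products $\omega^{(i_0)}W^{(i_n)}\cdots W^{(i_1)}$ with $i_0\le n$ and $i_l\le l$ for $l\ge1$. Superscripts denote derivatives in $\tau$. Since $1/v\in C^{a+1}$, the factor $W^{(i_l)}$ maps $H^t$ into $H^{t+1}$ for $|t|\le a+1-l$. It follows that $G_n$ has norm at most $Cb^{-1-n}$

- from $H^{-a}$ to $H^{n-a}$, for $n\le a+1$;
- from $H^{1-a}$ to $H^{n+1-a}$, for $n\le a$.

We insert (16) and integrate by parts $a+1$ times:
$$\Gamma(u)=\sum_{n=0}^a\Big(-G_n(u)W_uB_u+\int_u^1G_nFB\,d\tau\Big)+\int_u^1G_{a+1}B\,d\tau. \tag{17}$$
This identity extends from $H^a$ to $L^2$ by density.

*(iii) Hilbert-Schmidt norms.* If $G:L^2\to H^{-t}$ is bounded and $\Pi$ projects on a set $\mathcal J$ of frequencies, then
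$$\|\Pi G\|_{HS}^2=\sum_{j\in\mathcal J}\|G^*e_j\|^2\le\|G\|^2_{L^2\to H^{-t}}\sum_{j\in\mathcal J}(1+|j|)^{2t}. \tag{18}$$
As $\Gamma(u):L^2\to H^{-a}$ has norm at most $C$, the frequencies $|j|\le1/b$ contribute at most $Cb^{-2a-1}$.

Now let $\mathcal J=\{1/b<|j|\le J\}$. For $n\le a$, (18) bounds the squared Hilbert-Schmidt norms of $\Pi G_nWB$ and $\Pi G_nFB$ by
$$Cb^{-2-2n}\sum_{j\in\mathcal J}|j|^{2(a-n-1)}\le Cb^{-2}J^{2a-1}.$$
Both operators vanish outside an interval of length $2b$. After integration in $u$, the boundary terms in (17) thus contribute at most $CJ^{2a-1}/b$. The terms involving $F$ contribute at most $CJ^{2a-1}$.

The last term of (17) maps $L^2$ into $H^1$ with norm at most $Cb^{-a-1}$. It contributes at most $Cb^{-2a-2}\sum_{|j|>1/b}j^{-2}\le Cb^{-2a-1}$. ∎

#### A.5.2 Proof of Proposition 4

(i) By Assumption 2, $\|B_\tau^*e_j\|\asymp(1+|j|)^a$. Since $f_Z\asymp1$, the leading term of (6) has mean square norm of exact order $\|S_\tau\|_{HS}^2/T\asymp J^{2a+1}/T$. The remainder is negligible. The bias $(1-\Pi_J)\varphi_\tau$ is orthogonal to both terms, and its squared norm is at most $M^2J^{-2s}\le M^2J^{2a+1}/T$.

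(ii) Integrate (6) against $\omega$. Since $\int|\omega|\le C$, the squared bias is at most $CJ^{-2s}$. By Minkowski's inequality, the remainder contributes at most $CJ^{2a-5/4}/T$. The leading term becomes
$$-\frac1T\sum_{t\in\mathcal I_3}\Big(\Pi_J\Gamma(U_t)-\int_0^1\Pi_J\Gamma(u)\,du\Big)\delta_{Z_t}. \tag{19}$$
Because $U$ is uniform and independent of $Z$, the summands are centered. Their mean square norm is at most $C_0\int_0^1\|\Pi_J\Gamma(u)\|_{HS}^2du$. Lemma A.4 gives (7). ∎

#### A.5.3 Proof of Proposition 6

Model (8) is a kink design with
$$S_\tau(x,z)=Q'(\tau)D_J(x-z-\gamma(\tau))/f_Z(z).$$
The $j$-th Fourier coefficient of a summand in (19) is
$$\frac{\overline{e_j(Z)}}{k_jf_Z(Z)}\big(I_j(U)-EI_j(U)\big),\qquad I_j(u)=\int_u^1\omega Q'e^{-2\pi ij\gamma}\,d\tau.$$
For $j\ne0$, two integrations by parts give, uniformly in $u$,
$$I_j(u)=\frac{\omega(u)Q'(u)}{2\pi ij\,\gamma'(u)}e^{-2\pi ij\gamma(u)}+O(j^{-2}).$$
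A further integration by parts gives $EI_j(U)=O(j^{-2})$. Hence
$$E|I_j(U)-EI_j(U)|^2=(2\pi j)^{-2}\int_I(\omega Q'/\gamma')^2du+O(|j|^{-3}).$$
Summing over $j$ yields the stated variance, which is of exact order $J^{2a-1}/T$. The remainder is negligible by Proposition 2, and the bias is orthogonal to the other terms. ∎

### Appendix 6: Proof of Proposition 5

#### A.6.1 Upper bounds

For (i), use (7) with $b=1$ and $J=\lceil T^{1/(2s+2a-1)}\rceil$. For (ii), take $J=\lceil T^{1/(2s+2a+1)}\rceil$ and combine Proposition 4 (i) with Minkowski's inequality. With this $J$, the estimator $\hat\varphi_\tau$ also gives (iii) when $r\le s$.

When $r>s$, take $J=\lceil T^{1/(2s+\nu)}\rceil$, which satisfies (5). Use the local weight at $\tau$ with $b=J^{-s/r}$. Taylor's formula and A.3 give $\|\mu_\omega-\varphi_\tau\|\le Cb^r=CJ^{-s}$. Since $\nu=\max\{(2a+1)s/r,\ 2a-1+s/r\}$, both variance terms in (7) are at most $CJ^\nu/T\le CJ^{-2s}$.

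#### A.6.2 The alternatives

Let $k$ be a wrapped gamma density with shape $a$. It is Lipschitz, and $k'$ has bounded variation. The base model has $Z$ uniform, $Y=U$ and $X=Z+\rho U+\eta$. Its density is $f_0(x,y,z)=k(x-z-\rho y)$ for $y\in[0,1]$.

For $\varphi\in\Theta$ and $h=\varphi-\tau$, we have in this model $\|A_\tau h\|=\|Kh\|\asymp\|h\|_{-a}$ and
$$\|m_\tau(\varphi)-A_\tau h\|\le|\rho|\,\|k'\|_\infty\|h\|^2\le2M|\rho|\,\|k'\|_\infty\|h\|_{-a}.$$
Thus Assumption 1 holds for $\rho=0$ and for a small fixed $\rho=\rho_0>0$.

In the rest of the proof, $J$ indexes the alternatives and need not satisfy (5). For $\theta\in\{0,1\}^J$ and a small fixed $\varepsilon>0$, set $g_\theta(x,u)=u+h_\theta(x,u)$, where
$$h_\theta(x,u)=\varepsilon\delta J^{-1/2}\chi(u)\sum_{j=J+1}^{2J}\theta_{j-J}\cos\big(2\pi j(x-\kappa\rho u)\big).$$
Let $q=\max\{r,s\}$. Let $\chi_0$ be smooth with $\chi_0(0)=1$, and supported in an interval around zero small enough that $\chi$ below is supported in the interior of $I$. The four cases are:

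| Part | $\rho$ | $\kappa$ | $\chi(u)$ | $b$ | $\delta$ | Order of $J$ |
|---|---|---|---|---|---|---|
| (i) | $\rho_0$ | 0 | $\omega(u)$ | 1 | $J^{-s}$ | $T^{1/(2s+2a-1)}$ |
| (ii) | 0 | 1 | $\omega(u)$ | 1 | $J^{-s}$ | $T^{1/(2s+2a+1)}$ |
| (iii) | $\rho_0$ | 1 | $\chi_0(u-\tau)$ | 1 | $J^{-q}$ | $T^{1/(2q+2a+1)}$ |
| (iii) | $\rho_0$ | 0 | $\chi_0((u-\tau)/b)$ | $J^{-s/q}$ | $J^{-s}$ | $T^{1/(2s+2a-1+s/q)}$ |

In every row,
$$\delta\le J^{-s},\qquad b\ge1/J,\qquad T\delta^2bJ^{2-2\kappa-2a}\asymp J. \tag{20}$$
From here on, constants do not depend on $C_0$. We have $\|h_\theta(\cdot,u)\|_s+\|\partial_u^rh_\theta(\cdot,u)\|\le C\varepsilon$. Each derivative of $h_\theta$ costs at most a factor of order $J$, so $s\ge2a+1$ gives
$$\|h_\theta\|_{C^{2a}(\mathcal X\times[0,1])}\le CJ^{2a+1/2-s}\to0. \tag{21}$$
For large $T$, $g_\theta(x,\cdot)$ is therefore an increasing bijection of $[0,1]$, and A.3 holds for small $\varepsilon$.

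We now tilt the observed law so that $g_\theta$ becomes the structural function. Define
$$n_\theta(z,u)=\int k\big(x-z-\rho g_\theta(x,u)\big)\,\partial_ug_\theta(x,u)\,dx,\qquad f_\theta(x,y,z)=\frac{f_0(x,y,z)}{n_\theta(z,g_\theta^{-1}(x,y))}.$$
Under $f_0$, $n_\theta(z,\cdot)$ is the density of $g_\theta^{-1}(X,Y)$ given $Z=z$. Hence $f_\theta$ is a density under which $Z$ and $U=g_\theta^{-1}(X,Y)$ are independent and uniform. We call its law $P_\theta$.

#### A.6.3 The alternatives belong to the class

All limits below are uniform in $\theta$. By (21), $p_u(x)=x-\rho g_\theta(x,u)$ is a diffeomorphism that approaches a rotation in $C^{2a}$. Let
$$\mathcal C_u\psi=(\psi/\nabla p_u)\circ p_u^{-1},$$
which is the adjoint of composition with $p_u$. Then $n_\theta(\cdot,u)=K\mathcal C_u\partial_ug_\theta$. Since $\mathcal C_u\partial_ug_\theta\to1$ in $C^{2a-1}(\mathcal X\times[0,1])$, the same holds for $n_\theta$.

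This gives A.1. It also gives A.2, because $f_\theta$ is uniformly Lipschitz for $y\in[0,1]$ and the curves $g_\theta(\cdot,u)$, $u\in I$, stay away from $0$ and $1$.

Under $P_\theta$, the derivative operator is $A_u=n_\theta^{-1}K\mathcal C_u$. By duality, $\mathcal C_u$ is an isomorphism of $H^t$ for $-2a\le t\le0$, with uniform bounds. This gives Assumption 2.

Put $v=\rho\,\partial_ug_\theta/\nabla p_u$. Then $\partial_u[k(p_u(x)-z)]=-v\,\partial_x[k(p_u(x)-z)]$. An integration by parts gives
$$\partial_uA_u\psi-A_u(v\nabla\psi)=A_u(\psi\nabla v)-(\partial_un_\theta/n_\theta)A_u\psi.$$
We have $v\to\rho$ in $C^{2a-1}$, and $2a-1\ge a+1$. So Assumption 3 holds when $\rho=\rho_0$.

Finally, $f_\theta\to f_0$ and $h_\theta\to0$ uniformly. Identification of the base model then implies that, under $P_\theta$,
$$\|m_u(\varphi)\|\ge C^{-1}\|\varphi-g_\theta(\cdot,u)\|_{-a}-o(1)$$
uniformly on $I\times\Theta$. Combined with Lemma A.1 (ii), this gives Assumption 1. Hence, for $C_0$ and $T$ large enough, the alternatives belong to $\mathcal P$ when $\rho=\rho_0$ and to $\mathcal P_0$ when $\rho=0$.

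#### A.6.4 Lower bounds

Expanding $n_\theta$ and integrating by parts gives
$$n_\theta(z,u)-1=K\big[(\partial_u+\rho\partial_x)h_\theta(\cdot,u)\big](z+\rho u)+R_\theta(z,u).$$
Since $k$ is Lipschitz and $k'$ has bounded variation,
$$|R_\theta|\le C\|h_\theta\|_\infty\big(\|h_\theta\|_\infty+\|\partial_uh_\theta\|_\infty\big)\le C\varepsilon^2\delta^2J^2\le C\varepsilon\delta J^{-a}.$$

The function $(\partial_u+\rho\partial_x)h_\theta(\cdot,u)$ contains only frequencies $J<|j|\le2J$. Its norm is at most $C\varepsilon\delta J^{1-\kappa}$, because for $\kappa=1$ the derivative falls on $\chi$ alone. Hence
$$\|n_\theta(\cdot,u)-1\|\le C\varepsilon\delta J^{1-\kappa-a}.$$
Also $n_\theta=1$ for $u$ outside the support of $\chi$.

We have $\int_0^1n_\theta\,du=1$, and $-\log(1+y)\le-y+y^2$ for $y\ge-1/2$. By (20), the Kullback-Leibler divergence of the whole sample satisfies
$$3T\,KL(P_\theta,P_0)=-3T\iint\log n_\theta\le3T\iint(n_\theta-1)^2\le C\varepsilon^2J. \tag{22}$$

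We use two results from Tsybakov (2009). By Lemma 2.9 there, for $J\ge8$ the set $\{0,1\}^J$ contains zero and $n\ge2^{J/8}$ further points at mutual Hamming distance at least $J/8$. Theorem 2.5 there concerns $n+1\ge3$ models whose parameters are at mutual distance at least $d$. If their divergences from the first model are at most $(\log n)/10$, the minimax squared risk is at least an absolute constant times $d^2$.

By (22), the divergence condition holds for small $\varepsilon$. In the first two rows of the table, the targets $\mu_\omega$ are at mutual distance at least $\frac14\varepsilon\delta\int\omega^2$. In the last two rows, the targets $\varphi_\tau$ are at mutual distance at least $\frac14\varepsilon\delta$. In each row the minimax risk is therefore at least a constant times $\delta^2$.

The first two rows give (i) and (ii). Since $\nu=\max\{(2a+1)s/q,\ 2a-1+s/q\}$, the larger of the last two bounds gives (iii). ∎
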